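# Sharp Complexity Exponents of the Inexact Majorized ADMM on Semidefinite and Semialgebraic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Toh proved that their inexact majorized semi-proximal ADMM, run with summable error tolerances, reduces the smallest squared KKT residual among the first $k$ iterates to $o(1/k)$. In this paper, we determine how far this rate can be improved on a fixed problem with semialgebraic data, such as a linear or convex quadratic semidefinite program (SDP). For tolerances of order $k^{-\gamma}$ with $1<\gamma<3/2$, the best exponent is $\gamma+1/2$. For each $\eta>0$ we construct one linear SDP, strictly feasible on both sides, together with an initial point and admissible errors, for which the squared infeasibility exceeds a positive multiple of $k^{-\gamma-1/2-\eta}$ at every iteration. Conversely, under the assumptions of the original convergence theorem, the smallest squared residual is $o(k^{-\gamma-1/2})$ on every semialgebraic problem. Both results hold for all step-lengths below the golden ratio. If the tolerances are only known to be summable, the supremum of the valid exponents is $3/2$.

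## 1 Introduction

This paper studies how the accuracy of the subproblem solutions limits the speed of the alternating direction method of multipliers (ADMM) on the convex composite program

$$
\min_{x,y}\ \{p(x)+f(x)+q(y)+g(y)\mid \mathcal A^*x+\mathcal B^*y=c\}. \tag{1.1}
$$

All spaces are finite dimensional and Euclidean. The functions $p,q$ are closed, proper and convex, and $f,g$ are convex with Lipschitz continuous gradients. Put $\mathcal R(x,y):=\mathcal A^*x+\mathcal B^*y-c$. The squared Karush–Kuhn–Tucker (KKT) residual of $w=(x,y,z)$ is

$$
D(w):=\operatorname{dist}^2\big(0,\partial p(x)+\nabla f(x)+\mathcal Az\big)+\operatorname{dist}^2\big(0,\partial q(y)+\nabla g(y)+\mathcal Bz\big)+\|\mathcal R(x,y)\|^2 .
$$

To solve large linear and quadratic SDPs, Chen, Sun and Toh [5] introduced an inexact majorized semi-proximal ADMM (imsPADMM) and a symmetric Gauss–Seidel (sGS) implementation of it. The subproblems at step $k$ are solved to a tolerance $\varepsilon_k$. For any summable tolerances they proved

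$$
\min_{1\le i\le k}D(w^{i+1})=o(1/k), \tag{1.2}
$$

and their experiments use $\varepsilon_k\le k^{-1.2}$. The same rate had been obtained with exact subproblem solutions by Cui et al. [6], so (1.2) shows no cost of inexactness. We ask what the true exponent is on the problems for which the method was designed, and whether it depends on the tolerances.

The available lower bounds do not answer this question. The slow examples of Davis and Yin [7] are infinite dimensional. Chen et al. [3] recently obtained a squared residual of order $1/K$ in fixed dimension, but their instance changes with the horizon $K$, and they point out that they make no claim about a single instance. Kang and Yang [10] construct regions in which ADMM and sGS-ADMM stall for a long finite time.

Among upper bounds, Chen et al. [4] extended the complexity analysis to larger step-lengths for a subclass of problems. For exact averaged iterations with semialgebraic data, Borwein, Li and Tam [2] obtained polynomial rates whose exponents degenerate with the Hölder exponent of the problem. Faster rates are known under further conditions, such as strict complementarity [9] or Hölderian growth of the operator [8]. We know of no earlier result that gives a sharp exponent in terms of the tolerances.

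Our main contribution is a pair of matching bounds for tolerances of order $k^{-\gamma}$, where $1<\gamma<3/2$.

- For every $\eta>0$ there are a fixed linear SDP and an admissible run on it with $D(w^k)\ge c_\eta k^{-\gamma-1/2-\eta}$ for all $k\geq1$, where $c_\eta>0$ (Theorem 3.1). The initial point and the errors are chosen adversarially. The errors occur only in the projection onto the semidefinite cone, the step that is approximated in [13].
- If $p,q,f,g$ are semialgebraic and the convergence assumptions of [5] hold, then every run satisfies $\min_{i\le k}D(w^{i+1})=o(k^{-\gamma-1/2})$. Summability alone gives $O(k^{-3/2+\eta})$ for every $\eta>0$ (Theorem 6.1). The constants depend on the problem and the run.

Thus the worst-case exponent on SDPs for the schedule $k^{-1.2}$ is $1.7$.

The example rests on a resonance, which can be described informally as follows. A degenerate variable drifts slowly to zero and controls the frequency $\omega$ of a rotation of amplitude about $k^{-1/2}$. Errors of size $\omega^2k^{-1/2}$ keep the rotation alive, while its residual is the much larger $\omega k^{-1/2}$. Setting the error equal to $k^{-\gamma}$ gives the squared residual $k^{-\gamma-1/2}$.

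Rotations of fixed frequency underlie the examples in [3,7], and nested semidefinite constraints are a classical source of degeneracy [14]. The new step is to couple the two in one SDP. The upper bound borrows the averaging of approximate graph points from ergodic analysis [12], and curve selection from the study of gradient flows [11].

The paper is arranged as follows. Sec. 2 recalls the algorithm and the results that we cite, and Sec. 3 constructs the SDP. Sec. 4 derives estimates along an arbitrary run. Sec. 5 proves an inequality that limits slow rotations for semialgebraic data. These are combined in Sec. 6, and Sec. 7 concludes.

## 2 Preliminaries

For $\mathcal H\succeq0$ we write $\|u\|_{\mathcal H}^2=\langle u,\mathcal Hu\rangle$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of iteration indices and window lengths. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

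Let $0\preceq\Sigma_f\preceq\widehat\Sigma_f$ satisfy

$$
\tfrac12\|x-x'\|^2_{\Sigma_f}\le f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\le\tfrac12\|x-x'\|_{\widehat\Sigma_f}^2\quad\forall x,x', \tag{2.1}
$$

and let $\Sigma_g,\widehat\Sigma_g$ do the same for $g$. Given $\sigma>0$ and $\mathcal S,\mathcal T\succeq0$, put

$$
\mathcal M:=\widehat\Sigma_f+\mathcal S+\sigma\mathcal A\mathcal A^*,\qquad \mathcal N:=\widehat\Sigma_g+\mathcal T+\sigma\mathcal B\mathcal B^*,\qquad r^k:=\mathcal R(x^k,y^k).
$$

> **Algorithm imsPADMM** [5]. Take $w^0$ with $x^0\in\operatorname{dom}p$ and $y^0\in\operatorname{dom}q$. For $k=0,1,\dots$:
>
> **Step 1.** Find $x^{k+1}$ and $d_x^k$ with $\|\mathcal M^{-1/2}d^k_x\|\le\varepsilon_k$ and
> $$d_x^k\in\partial p(x^{k+1})+\nabla f(x^k)+\mathcal A\big(z^k+\sigma\mathcal R(x^{k+1},y^k)\big)+(\widehat\Sigma_f+\mathcal S)(x^{k+1}-x^k).$$
> **Step 2.** Find $y^{k+1}$ and $d_y^k$ with $\|\mathcal N^{-1/2}d^k_y\|\le\varepsilon_k$ and
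> $$d_y^k\in\partial q(y^{k+1})+\nabla g(y^k)+\mathcal B(z^k+\sigma r^{k+1})+(\widehat\Sigma_g+\mathcal T)(y^{k+1}-y^k).$$
> **Step 3.** Set $z^{k+1}:=z^k+\tau\sigma r^{k+1}$.

We call any such sequence $\{w^k\}$ a *run*. The hypotheses of [5] are the following.

**Assumption 2.1.** The set $\overline{\mathcal W}$ of KKT points is nonempty, $0<\tau<(1+\sqrt5)/2$, $\sum_k\varepsilon_k<\infty$, and
$$\Sigma_f+\mathcal S+\sigma\mathcal A\mathcal A^*\succ0,\qquad \Sigma_g+\mathcal T+\sigma\mathcal B\mathcal B^*\succ0.$$

**Proposition 2.1** ([5, Theorem 5.1 and Lemma 5.2]). *Under Assumption 2.1, every run converges to some $\bar w\in\overline{\mathcal W}$. Moreover, there are $c_1,c_2,c_3>0$ such that, with $\psi_t:=c_1\|r^t\|^2+c_2\|y^t-y^{t-1}\|^2_{\widehat\Sigma_g+\mathcal T}$, for all $t\ge1$,*

$$
\begin{aligned}
&(1-\tau)\sigma\|r^{t+1}\|^2+\sigma\|\mathcal R(x^{t+1},y^t)\|^2+2c_2\langle d_y^{t-1}-d_y^t,\,y^t-y^{t+1}\rangle\\
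&\qquad\ge\psi_{t+1}-\psi_t+c_3\big(\|r^{t+1}\|^2+\|\mathcal A^*(x^t-x^{t+1})\|^2+\|\mathcal B^*(y^t-y^{t+1})\|^2\big).
\end{aligned}
$$

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its epigraph is. We use three standard facts [1,15].

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. By Carathéodory's theorem, this includes convex hulls.

**(F2)** Suppose that a semialgebraic family of sets $K_s$ is nonempty for small $s>0$. Then, for some integer $\nu\ge1$, there is a selection from $K_{s^\nu}$ whose coordinates are convergent Laurent series in $s$ with finitely many negative powers.

**(F3)** If $\phi\ge0$ is continuous and semialgebraic and has a zero, then on each compact set $\operatorname{dist}(\cdot,\phi^{-1}(0))\le C\phi^{\mu}$ for some $C,\mu>0$.

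## 3 A Semidefinite Program with Resonant Errors

We consider SDPs in the dual form

$$
\min_{X,y}\ \{\langle b,y\rangle\mid X-\mathcal Ly=C_0,\ X\succeq0\}, \tag{3.1}
$$

with $\mathcal L$ injective. This is (1.1) with $p$ the indicator function of the cone, $g=\langle b,\cdot\rangle$ and $f=q=0$. We take all proximal and majorizing operators to be zero and write $Z$ for the multiplier. The three steps become

$$
\begin{gathered}
d_x^k=Z^k+\sigma(X^{k+1}-\mathcal Ly^k-C_0)-\widehat Z^k,\qquad X^{k+1},\widehat Z^k\succeq0,\quad\langle X^{k+1},\widehat Z^k\rangle=0,\\
d_y^k=b-\mathcal L^*(Z^k+\sigma r^{k+1}),\qquad Z^{k+1}=Z^k+\tau\sigma r^{k+1}.
\end{gathered}
$$

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal L$, and let $\Pi^\perp:=\mathcal I-\Pi$. We first show how to obtain a run from smooth curves.

**Lemma 3.1.** *Let $y(t),Z(t)$ be smooth for large $t$, let $e(t)\asymp t^{-\gamma'}$, and define*

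$$
J(t):=\frac{Z(t+1-1/\tau)-Z(t-1/\tau)}{\tau\sigma},\qquad X(t):=C_0+\mathcal Ly(t)+J(t).
$$

*Suppose that*

1. *$X(t)\succeq0$, and some $\widehat Z(t)\succeq0$ satisfies $\langle X(t),\widehat Z(t)\rangle=0$ and $\widehat Z-Z=O(e)$;*
2. *$\mathcal L^*Z-b=\sigma\mathcal L^*\mathcal L\dot y+O(e)$;*
3. *$\ddot y=O(e)$ and $\ddot Z=O(e)$.*

*Then for every large $t_0$ there is a run with $d_y^k=0$, $r^{k+1}=\Pi^\perp J(k+t_0)$ and $\|d_x^k\|\le C(k+t_0)^{-\gamma'}$, where $C$ does not depend on $t_0$.*

*Proof.* Let $Z_b:=\mathcal L(\mathcal L^*\mathcal L)^{-1}b$ and $t=k+t_0$. Define the iterates, including the initial point, by

$$
X^{k+1}:=X(t),\qquad \mathcal Ly^{k+1}:=\mathcal Ly(t)+\Pi J(t),\qquad Z^k:=Z_b+\Pi^\perp Z(t-1/\tau).
$$

Then $r^{k+1}=\Pi^\perp J(t)$, the multiplier update holds exactly, and $d_y^k=0$. With $\widehat Z^k:=\widehat Z(t)$ we have

$$
d_x^k=\Pi^\perp\big[Z(t-1/\tau)+\sigma J(t)\big]+\big[Z_b+\sigma\mathcal L(y^{k+1}-y^k)\big]-\widehat Z(t).
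$$

By condition 3, the first bracket is $Z(t)+O(e)$ and the second is $Z_b+\sigma\mathcal L\dot y(t)+O(e)$. The latter equals $\Pi Z(t)+O(e)$ by condition 2. Condition 1 now gives $d_x^k=O(e)$. ∎

Next we define the program. Fix integers $\alpha>\kappa\ge1$ with $\alpha\ne2\kappa$, and put

$$
n:=\alpha+\kappa,\qquad I:=\{2,\dots,n\}\cup\{n+\kappa,\,2\alpha,\,4\alpha\}.
$$

The last three indices are distinct and exceed $n$. To each $i\in I$ attach the pair

$$
(i'',i'):=\begin{cases}(i-2,\ i-1),&2\le i\le n,\\ (\alpha,\ n),&i=n+\kappa,\\ (0,\ i/2),&i\in\{2\alpha,4\alpha\}.\end{cases}
$$

In all cases $i''+i=2i'$. The variable $y$ consists of the scalars $y_1$, $y_i$ $(i\in I)$ and $y_*$, and a vector $\xi\in\mathbb R^2$. With the convention $y_0:=1$, the program is

$$
\begin{aligned}
\min\quad& y_*+y_{4\alpha}\\
\text{s.t.}\quad& B_i:=\begin{pmatrix}y_{i''}&y_{i'}\\ y_{i'}&y_i\end{pmatrix}\succeq0\quad(i\in I),\qquad
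B_*:=\begin{pmatrix}y_{2\alpha}I_2&\xi&0\\ \xi^T&y_{2\kappa}&y_{n+\kappa}\\ 0&y_{n+\kappa}&y_*\end{pmatrix}\succeq0 .
\end{aligned} \tag{3.2}
$$

It has the form (3.1), where $C_0+\mathcal Ly$ is the block diagonal matrix with these blocks. Different variables occupy different entries, so $\mathcal L^*\mathcal L$ is diagonal. We denote its entry for $y_j$ by $g_j>0$. Its entries for $\xi$ equal $2$.

**Lemma 3.2.** *Problem (3.2) has the unique solution $y=0$, and both it and its dual are strictly feasible.*

*Proof.* The objective is nonnegative on the feasible set, and $y=0$ is feasible. If the objective vanishes, then $y_{n+\kappa}=y_{2\alpha}=0$. Hence $\xi=0$ and $y_n=0$, and then $y_{n-1}=\dots=y_1=0$.

For strict feasibility, take $\xi=0$ and $y_1=1$, and choose the $y_i$ and then $y_*$ successively large. If the dual were not strictly feasible, separation would give $y\neq0$ with $\mathcal Ly\succeq0$ and $\langle b,y\rangle\le0$. Since $C_0\succeq0$, this would be a second solution. ∎

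In particular, (3.2) has a KKT point.

**Proposition 3.1.** *For problem (3.2) and any $\sigma,\tau>0$, there are curves satisfying the conditions of Lemma 3.1 with*

$$
\gamma'=\frac{n+2\alpha-2}{2n-2},\qquad \|\Pi^\perp J(t)\|^2\gtrsim t^{-(n+\alpha)/(n-1)} .
$$

*Proof.* The curves are built from a small parameter $s=s(t)>0$ and an angle $\varphi=\varphi(t)$. We will have $y_j\approx s^j$ and $e:=s^{n+2\alpha-2}$. "Analytic in $s$" means analytic near $s=0$.

*Step 1: the multiplier.* Let $\Omega$ be the plane rotation through $\varphi$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Put $\rho:=\sigma\sqrt\tau/2$ and $\zeta:=\rho s^n\Omega\mathbf e_1$. The matrix $Z$ is block diagonal, with blocks

$$
Z_*:=v_*v_*^T,\quad v_*:=(\zeta,\,-s^\alpha,\,1),\qquad Z_i:=s^{2n-i}\Lambda_i(s)\,v_iv_i^T,\quad v_i:=(-s^{i-i'},\,1).
$$

Thus the entry of $Z_i$ in a position occupied by $y_j$ is $\pm s^{2n-j}\Lambda_i$. We take

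$$
\Lambda_{n+\kappa}:=2,\qquad\Lambda_{4\alpha}:=s^{2\alpha-2\kappa},\qquad\Lambda_{2\alpha}:=2s^{2\alpha-2\kappa}-\rho^2s^{2\alpha}.
$$

Substitution shows that

$$
\text{the components of }\mathcal L^*Z-b\text{ for }y_{n+\kappa},\ y_{2\alpha},\ y_{4\alpha},\ y_*\text{ vanish.} \tag{3.3}
$$

For $1\le j\le n$, the four blocks specified so far contribute $s^{2n-j}f_j$ to $(\mathcal L^*Z)_j$, where

$$
f_j:=\mathbf 1_{j=2\kappa}+(2-2\Lambda_{2\alpha})\mathbf 1_{j=\alpha}-4\cdot\mathbf 1_{j=n}.
$$

Define

$$
V(s):=\frac{2n+2\alpha\Lambda_{2\alpha}}{\sigma\sum_{j=1}^nj^2g_js^{2j-2}},\qquad
\mu_i:=-\sum_{j=i}^n(j-i+1)\big(f_j+\sigma jg_jVs^{2j-2}\big),
$$

and set $\Lambda_i:=\mu_i$ for $2\le i\le n$. The choice of $V$ gives $\mu_1=0$, and $\mu_{n+1}=\mu_{n+2}=0$ as empty sums. Therefore

$$
(\mathcal L^*Z)_j=s^{2n-j}(\mu_j-2\mu_{j+1}+\mu_{j+2}+f_j)=-\sigma g_j\,jVs^{j+2n-2},\qquad1\le j\le n. \tag{3.4}
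$$

The functions $V$ and $\Lambda_i$ are analytic in $s$, and $V(0)>0$. For $2\le i\le n$,

$$
\Lambda_i(0)=4(n-i+1)-2(\alpha-i+1)_+-(2\kappa-i+1)_+>0.
$$

So all the $\Lambda_i$ are positive for small $s>0$.

Starting from a small positive value of $s$, let

$$
\dot s=-V(s)s^{2n-1},\qquad\dot\varphi=\sqrt\tau\,s^\alpha .
$$

Then $s\asymp t^{-1/(2n-2)}$, and hence $e\asymp t^{-\gamma'}$. For fixed $h$, the quantities

$$
s(t+h)=s\,(1+O(s^{2n-2})),\qquad \varphi(t+h)-\varphi(t)=h\sqrt\tau s^\alpha(1+O(s^{2n-2})) \tag{3.5}
$$

are analytic in $s=s(t)$. Note that $2n-2\ge2\alpha$.

*Step 2: exact complementarity.* Write $y_j=s^jY_j$, with $Y_0=1$. Consider an entry of $Z$ in a position occupied by $y_j$, outside the leading $2\times2$ corner of $B_*$. It is analytic in $s$. It is $O(s^{2n-j})$ if $j\le n+\kappa$, it is $O(s^{2\alpha})$ if $j=2\alpha$, and it is constant if $j=4\alpha$. In the first two cases it is $O(s^{j-2\kappa})$. By (3.5), the corresponding entry of $X(t)$ is therefore

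$$
s^j\big(Y_j+O(s^{2\alpha-2})\big), \tag{3.6}
$$

with a remainder that is analytic in $s$.

We write the last block $X_*$ of $X(t)$ in the rotating frame:

$$
\operatorname{Diag}(\Omega^T,1,1)\,X_*\operatorname{Diag}(\Omega,1,1)=\begin{pmatrix}P&\hat\xi&\chi\\ \hat\xi^T&X_{33}&X_{34}\\ \chi^T&X_{34}&y_*\end{pmatrix}.
$$

By (3.5) and the value of $\rho$,

$$
P=s^{2\alpha}\big(Y_{2\alpha}I_2+O(s)\big),\qquad \chi=s^{n+\alpha}\big(\tfrac12\mathbf e_2+O(s^\alpha)\big),\qquad\hat\xi=\Omega^T\xi+O(s^{n+2\alpha}), \tag{3.7}
$$

again with analytic remainders.

We require that $X_*v_*=0$ and that every $2\times2$ block of $X(t)$ be singular. The first two rows and the last row of $X_*v_*=0$ determine $\xi$ and $y_*$ through

$$
\hat\xi=s^{-\alpha}(\rho s^nP\mathbf e_1+\chi)=s^n\big(\tfrac12\mathbf e_2+O(s^\alpha)\big),\qquad y_*=s^\alpha X_{34}-\rho s^n\chi_1=O(s^{2n}). \tag{3.8}
$$

The third row is $\rho s^n\hat\xi_1-s^\alpha X_{33}+X_{34}=0$, and its first term is $O(s^{2n+\alpha})$. Divide this row by $s^{n+\kappa}$, and divide the determinant of the $i$-th block by $s^{2i'}$. By (3.6), the remaining requirements become

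$$
Y_{i''}Y_i-Y_{i'}^2=O(s^{2\alpha-2})\quad(i\in I),\qquad Y_{n+\kappa}-Y_{2\kappa}=O(s^{2\alpha-2}).
$$

Each right-hand side is $s^{2\alpha-2}$ times an analytic function of $(s,Y)$.

At $s=0$, this square system has the solution $Y=\mathbf 1$. A vector $Y'$ in the kernel of its Jacobian satisfies $Y'_i=2Y'_{i'}-Y'_{i''}$ with $Y_0'=0$. By induction $Y'_i=iY'_1$, and the last equation gives $\alpha Y_1'=0$. The implicit function theorem thus yields an analytic solution

$$
Y=\mathbf 1+O(s^{2\alpha-2}).
$$

*Step 3: condition 1.* The $2\times2$ blocks of $X(t)$ are singular with positive diagonal, so they are positive semidefinite. By (3.6)–(3.8), the leading $3\times3$ submatrix of the rotated $X_*$, scaled on both sides by $\operatorname{Diag}(s^{-\alpha}I_2,s^{-\kappa})$, tends to

$$
\begin{pmatrix}I_2&\mathbf e_2/2\\ \mathbf e_2^T/2&1\end{pmatrix}\succ0.
$$

Since $X_*v_*=0$ and the last coordinate of $v_*$ is $1$, we get $X_*\succeq0$ for large $t$.

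Define $\widehat Z$ by replacing each $v_i$, $i\in I$, with the kernel vector of the $i$-th block of $X(t)$ whose last coordinate is $1$. By (3.6), this multiplies the first coordinate of $v_i$ by $1+O(s^{2\alpha-2})$. The affected entries of $Z_i$ are $O(s^{2n-i'}\Lambda_i)=O(s^n)$. Hence $\widehat Z-Z=O(e)$.

*Step 4: conditions 2 and 3.* For $j\le n$ we have $\dot y_j=-jVs^{j+2n-2}+O(e)$, which agrees with (3.4). The four variables in (3.3) are $O(s^n)$, so their derivatives are $O(s^{3n-2})=O(e)$. Finally, (3.7) and (3.8) give

$$
\dot\xi=-\tfrac12\sqrt\tau\,s^{n+\alpha}\Omega\mathbf e_1+O(s^{n+2\alpha}).
$$

Thus $2\sigma\dot\xi=-2s^\alpha\zeta+O(e)=(\mathcal L^*Z)_\xi+O(e)$, and condition 2 holds.

A coordinate of $y$ or $Z$ that does not involve $\varphi$ is analytic in $s$, so its second derivative in $t$ is $O(s^{4n-3})=O(e)$. Every other coordinate is a trigonometric polynomial in $\varphi$ with analytic coefficients of order $O(s^n)$. Its second derivative is $O(s^{n+2\alpha})$. This proves condition 3.

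The entries $(1,4)$ and $(2,4)$ of $B_*$ carry no variable. Therefore $\|\Pi^\perp J\|\ge\|\chi\|\gtrsim s^{n+\alpha}$, which is the last assertion. ∎

We can now state the lower bound.

**Theorem 3.1.** *Let $1<\gamma<3/2$ and $\eta>0$. There is a linear SDP (3.1) with data in $\{0,1\}$, with a unique solution, and strictly feasible on both sides, that has the following property. For all $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$ and $\varepsilon_0>0$, some run of the imsPADMM with $\varepsilon_k=\varepsilon_0(k+1)^{-\gamma}$ satisfies, for a constant $c_\eta>0$,*

$$
D(w^k)\ \ge\ \|r^k\|^2\ \ge\ c_\eta\,k^{-\gamma-1/2-\eta}\qquad\forall k\ge1 .
$$

*Proof.* The exponents in Proposition 3.1 are related by

$$
\frac{n+\alpha}{n-1}=\gamma'+\frac12+\frac3{2n-2}.
$$

Choose the ratio $\alpha/n\in(1/2,1)\setminus\{2/3\}$ slightly larger than $\gamma-1/2$, and take $n$ large. Then $\gamma'>\gamma$, and the displayed exponent is less than $\gamma+1/2+\eta$. For large $t_0$, the errors in Lemma 3.1 satisfy $\sigma^{-1/2}\|d_x^k\|\le\varepsilon_0(k+1)^{-\gamma}$ for all $k\geq0$. Lemma 3.2 and Proposition 3.1 give the remaining claims. ∎

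## 4 Estimates along a Run

We return to problem (1.1) and fix a run under Assumption 2.1. Define

$$
\begin{gathered}
\mathcal H:=\operatorname{Diag}\big(\widehat\Sigma_f+\mathcal S,\ \mathcal N,\ (\tau\sigma)^{-1}\mathcal I\big),\qquad \Sigma:=\operatorname{Diag}(\Sigma_f,\Sigma_g,0),\qquad\widehat\Sigma:=\operatorname{Diag}(\widehat\Sigma_f,\widehat\Sigma_g,0),\\
h(w):=f(x)+g(y),\qquad \mathcal K(w):=\big(\partial p(x)+\mathcal Az,\ \partial q(y)+\mathcal Bz,\ -\mathcal R(x,y)\big).
\end{gathered}
$$

The operator $\mathcal K$ is monotone. For $t\geq1$, put $\Delta_t:=w^t-w^{t+1}$, $e_t:=\varepsilon_{t-1}+\varepsilon_t$, and

$$
u_t:=\big(x^{t+1},y^{t+1},z^t+\sigma\mathcal R(x^{t+1},y^t)\big),\qquad v_t:=\mathcal H\Delta_t+(d_x^t,d_y^t,0),\qquad\delta_t:=\tfrac12\|\Delta_t\|_{\widehat\Sigma}^2 .
$$

Then $u_t=w^{t+1}+\mathcal E\Delta_t$ for a fixed linear map $\mathcal E$. The three steps of the algorithm say that $v_t\in\mathcal K(u_t)+\nabla h(w^t)$. In particular,

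$$
D(w^{t+1})^{1/2}\lesssim\|\Delta_t\|+e_t. \tag{4.1}
$$

Let $\mathcal C$ be the convex hull of the triples

$$
P=(u,\,v,\,\langle u,v\rangle+\delta)\qquad\text{with}\quad\delta\ge0,\quad v\in\mathcal K(u)+\partial_\delta h(u),
$$

where $\partial_\delta$ is the $\delta$-subdifferential. We write every point of $\mathcal C$ in this way, which defines its coordinates $u,v,\delta$. The function

$$
\Gamma(P,P'):=\langle v-v',u-u'\rangle+\delta+\delta'
$$

is affine in each of $P$ and $P'$. It is nonnegative on the generating triples, and hence on $\mathcal C\times\mathcal C$.

By (2.1), for every $w$,

$$
h(w)\ge h(w^{t+1})+\langle\nabla h(w^t),w-w^{t+1}\rangle-\delta_t+\tfrac12\|w-w^t\|_\Sigma^2 .
$$

So $(u_t,v_t,\delta_t)$ are the coordinates of a point $P_t\in\mathcal C$. Take $w=w^{j+1}$ and add the same inequality with $t$ and $j$ exchanged. This gives

$$
\Gamma_{tj}:=\Gamma(P_t,P_j)\ge\tfrac12\|w^t-w^{j+1}\|_\Sigma^2+\tfrac12\|w^j-w^{t+1}\|^2_\Sigma\ge\tfrac14\|\Delta_t+\Delta_j\|_\Sigma^2 . \tag{4.2}
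$$

Finally, set

$$
\phi_t(w):=\|w^t-w\|^2_{\mathcal H}+\psi_t,\qquad G_{tj}:=\|w^t-w^j\|_{\mathcal H}^2+\psi_t+\psi_j.
$$

Since $\mathcal M,\mathcal N\succ0$ and $\mathcal A^*(x^t-x^j)=r^t-r^j-\mathcal B^*(y^t-y^j)$, we have

$$
\|w^t-w^j\|^2\lesssim G_{tj},\qquad\psi_t\lesssim\|\Delta_{t-1}\|_{\mathcal H}^2 . \tag{4.3}
$$

**Lemma 4.1.** *There are $c_4,C>0$ and a linear map $\mathcal V$ such that, for all $w$ and all $t,j\ge1$,*

$$
\phi_t(w)-\phi_{t+1}(w)\ge2\langle v_t,u_t-w\rangle+2\delta_t-Ce_t\big(\|\Delta_t\|+\|w^t-w\|\big), \tag{4.4}
$$

$$
\begin{aligned}
G_{tj}-G_{t+1,j+1}\ge{}&\Gamma_{tj}+c_4\|\Delta_t\|^2-\langle\Delta_t,\mathcal V\Delta_j\rangle\\
&-C(e_t+e_j)\big(\|\Delta_t\|+\|\Delta_j\|+\|w^t-w^j\|\big).
\end{aligned}\tag{4.5}
$$

*Proof.* Let $Q(\Delta):=\|\Delta\|_{\mathcal H}^2-2\langle\mathcal H\Delta,\mathcal E\Delta\rangle$. For all vectors $w'$ and $\Delta$,

$$
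\|w'+\Delta\|_{\mathcal H}^2-\|w'\|^2_{\mathcal H}=2\langle\mathcal H\Delta,w'+\mathcal E\Delta\rangle+Q(\Delta). \tag{4.6}
$$

Expanding the definitions gives

$$
Q(\Delta_t)-2\delta_t=\|x^t-x^{t+1}\|_{\mathcal S}^2+\|y^t-y^{t+1}\|_{\mathcal T}^2+(1-\tau)\sigma\|r^{t+1}\|^2+\sigma\|\mathcal R(x^{t+1},y^t)\|^2 .
$$

By Proposition 2.1 and Assumption 2.1, there is $\mathcal U\succeq0$ with $\mathcal U+\frac14\Sigma\succ0$ such that

$$
Q(\Delta_t)+\psi_t-\psi_{t+1}\ge2\delta_t+\|\Delta_t\|^2_{\mathcal U}-Ce_t\|\Delta_t\|. \tag{4.7}
$$

Inequality (4.4) follows from (4.7) and (4.6) with $w'=w^{t+1}-w$ and $\Delta=\Delta_t$.

For (4.5), use (4.6) with $w'=w^{t+1}-w^{j+1}$ and $\Delta=\Delta_t-\Delta_j$. Expand $Q(\Delta_t-\Delta_j)$ and apply (4.7) at $t$ and at $j$. Up to the stated error and a term bilinear in $(\Delta_t,\Delta_j)$, this gives the lower bound $2\Gamma_{tj}+\|\Delta_t\|^2_{\mathcal U}$. By (4.2), one copy of $\Gamma_{tj}$ is at least $\frac14\|\Delta_t\|^2_\Sigma+\frac12\langle\Delta_t,\Sigma\Delta_j\rangle$. ∎

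For a window of iterations, we denote its diameter and its total tolerance by

$$
a(t,m):=\operatorname{diam}\{w^j: t-1\le j\le t+m\},\qquad E(t,m):=\sum_{j=t}^{t+m}e_j .
$$

The diameter is controlled by mean displacements.

**Lemma 4.2.** *For $t,m\ge1$,*

$$
a(t,m)\lesssim\|\Delta_{t-1}\|+\|w^{t+m}-w^t\|+\frac1m\sum_{j=t}^{t+m-1}\|w^j-w^t\|+E(t,m).
$$

*Proof.* Write $a$ for the left-hand side and $b$ for the right-hand side. Let bars denote averages over $t\le j<t+m$, and put $\chi_j:=\langle v_j,u_j-\bar u\rangle+\delta_j$. Telescoping gives $\|\bar u-w^t\|\lesssim b$ and $m\|\bar v\|\lesssim b$. Hence $\phi_t(\bar u)\lesssim b^2$.

Summing (4.4) with $w=\bar u$ over the window gives $m\bar\chi\le C(b^2+ab)$. Averaging $\Gamma_{ji}\ge0$ over $i$ then gives

$$
\chi_j\ge-\bar\chi+\langle\bar v,u_j-\bar u\rangle\ge-C(b^2+ab)/m .
$$

Partial sums of (4.4) now show that $\phi_j(\bar u)\lesssim b^2+ab$ for $t\le j\le t+m$. By (4.3), $a^2\lesssim b^2+ab$. ∎

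The next estimate compares the run with its own recent past. It holds for a time quadratic in the lag and requires no nonexpansiveness of the iteration. Put

$$
\Theta_t^m:=\|\Delta_t\|^2+\frac1m\sum_{j=t-m}^{t-1}\Gamma_{tj}.
$$

**Lemma 4.3.** *There is $c_0\in(0,1)$ such that, for $t>m$ and $1\le T\le c_0m^2$,*

$$
\sum_{i=t}^{t+T-1}\Theta_i^m\lesssim\big(a(t-m,m)+E(t-m,m+T)\big)^2 .
$$

*Proof.* Write $a$ and $E$ for the two terms on the right, and note that $m\ge2$. Let $g_i:=m^{-1}\sum_{j=i-m}^{i-1}G_{ij}$. Let $a_*$ be the largest value of $\|w^i-w^j\|$ over $i,j\in[t-m,t+T]$ with $|i-j|\le m$.

Average (4.5) over the $m$ preceding indices. The bilinear term telescopes, and it is at most

$$
C\|\Delta_i\|a_*/m\le\tfrac12c_4\|\Delta_i\|^2+C'a_*^2/m^2.
$$

Since $g_t\lesssim a^2$, summation over $i$ gives

$$
\max_{t\le i\le t+T}g_i+\sum_{i=t}^{t+T-1}\Theta_i^m\lesssim a^2+\frac T{m^2}a_*^2+Ea_* . \tag{4.8}
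$$

If $i,j\ge t$ and $|i-j|\le m/2$, the windows defining $g_i$ and $g_j$ share at least $m/2$ indices. Hence $\|w^i-w^j\|^2\lesssim g_i+g_j$ by (4.3). A gap of length at most $m$ splits into at most three such gaps, and iterates before time $t$ are within $a$ of $w^t$. It follows that $a_*^2\lesssim a^2+\max_ig_i$. For small $c_0$, (4.8) therefore implies $a_*\lesssim a+E$, and then the claim. ∎

## 5 An Inequality for Semialgebraic Problems

We say that $\bar P\in\mathcal C$ *dominates* $P\in\mathcal C$ *with factor* $N$ if $\Gamma(P,\cdot)\le N\,\Gamma(\bar P,\cdot)$ on $\mathcal C$. A convex combination of dominated points is dominated with the same combination of the factors.

**Lemma 5.1.** *The mean $\bar P$ of finitely many points $P_t\in\mathcal C$ dominates them with factors $N_t\geq0$ whose mean is bounded in terms of the dimension alone.*

*Proof.* Consider the space of sequences $(\ell(P_t))_t$ with $\ell$ affine, normed by the mean absolute value. Its dimension $d$ is bounded independently of the points. By Auerbach's lemma, it has a basis $\ell_1,\dots,\ell_d$ of unit vectors whose coordinate functionals have norm one. Hence

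$$
|\ell(P_t)|\le N_t\|\ell\|,\qquad N_t:=\sum_i|\ell_i(P_t)|,
$$

and the mean of $N_t$ is $d$. For $P'\in\mathcal C$, the function $\ell=\Gamma(\cdot,P')$ is nonnegative at the points $P_t$, so $\|\ell\|=\Gamma(\bar P,P')$. ∎

The next proposition is the main tool for the upper bound. Its left-hand side measures rotation at a frequency of order $1/m$.

**Proposition 5.1.** *Let $p,q,f,g$ be semialgebraic. For every $\theta>0$ there is $M$ with the following property. Let $P^0,P^1,P^2,\bar P\in\mathcal C$, $\varrho>0$, $a,\beta,F,N\ge0$ and $m\ge M$. Suppose that $\bar P$ dominates each $P^i$ with factor $N$, that*

$$
\|\bar u-\bar w\|\le\varrho,\qquad\varrho\|\bar v\|+\bar\delta\le\beta,
$$

*and that, for all $i,j\in\{0,1,2\}$,*

$$
\|u^i-u^j\|\le a,\qquad\|v^i-v^j\|\le a/m,\qquad\Gamma(P^i,P^j)\le F .
$$

*Then*

$$
|\langle v^1-v^0,u^2-u^0\rangle|\le\theta\,\frac{a^2}m+M\big(F+N\sqrt{\beta F}\big).
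$$

*Proof.* Suppose that the assertion fails for some $\theta$. By (F1), the counterexamples for $M=1/s$ form a semialgebraic family. By (F2), after a change of parameter we may take all their data to be Laurent series in $s\downarrow0$. Then $m\to\infty$, and $\omega:=\langle v^1-v^0,u^2-u^0\rangle$ satisfies

$$
\theta a^2/m<|\omega|\le a^2/m,\qquad F+N\sqrt{\beta F}=o(\omega). \tag{5.1}
$$

In this proof, a dot denotes $s\,d/ds$. Every Laurent series $\phi$ satisfies $\dot\phi=O(\phi)$ and $|\phi(\lambda s)|\asymp|\phi(s)|$ for $\lambda\in[1/2,2]$.

Fix $i,j$ and let $G(s,\lambda):=\Gamma(P^i(s),P^j(\lambda s))$. Using domination twice, we obtain

$$
0\le G(s,\lambda)\le N(s)N(\lambda s)\,\Gamma(\bar P(s),\bar P(\lambda s))=O(N^2\beta),\qquad\lambda\in[1/2,2].
$$

Expand $G$ in powers of $s$. The coefficients are Laurent polynomials in $\lambda$, and the expansion converges uniformly together with its $\lambda$-derivatives. By the bound just obtained, all coefficients of order lower than that of $N^2\beta$ vanish identically. Hence $\partial_\lambda^2G=O(N^2\beta)$ as well.

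Since $G\ge0$ and $G(s,1)=O(N^2\beta)$, Taylor's formula at $\lambda=1$ yields

$$
|\partial_\lambda G(s,1)|\lesssim N\sqrt{\beta\,G(s,1)}\le N\sqrt{\beta F}=o(\omega).
$$

On the other hand, $\partial_\lambda G(s,1)=\dot\delta^j-b_{ij}$, where

$$
b_{ij}:=\langle\dot v^j,u^i-u^j\rangle+\langle v^i-v^j,\dot u^j\rangle.
$$

Because $0\le2\delta^j=\Gamma(P^j,P^j)\le F$, we have $\dot\delta^j=O(F)$. Therefore $b_{ij}=o(\omega)$.

Put $U_i:=u^i-u^0$ and $V_i:=v^i-v^0$. Then

$$
\langle\dot V_1,U_2\rangle+\langle V_2,\dot U_1\rangle=b_{21}-b_{01}-b_{20}=o(\omega). \tag{5.2}
$$

All the products $\langle v^i-v^j,u^i-u^j\rangle$ are $O(F)$. Polarization therefore gives $\langle V_2,U_1\rangle=-\omega+o(\omega)$.

Let $a\asymp s^{\nu}$ and $a/m\asymp s^{\nu'}$. Since $m\to\infty$, we have $\nu'>\nu$. From $U_1=O(s^\nu)$ and $V_1=O(s^{\nu'})$ we get

$$
\dot U_1=\nu U_1+o(a),\qquad\dot V_1=\nu'V_1+o(a/m).
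$$

By (5.1), the left-hand side of (5.2) is then $(\nu'-\nu)\omega+o(\omega)$. This is a contradiction. ∎

## 6 Non-Ergodic Iteration Complexity

Define the tail quantities

$$
E_k:=\sum_{t\ge k}e_t,\qquad\varrho_k:=\sup_{t\ge k}\|w^t-\bar w\|+E_k .
$$

**Proposition 6.1.** *Suppose that Assumption 2.1 holds and that $p,q,f,g$ are semialgebraic. For every $\eta\in(0,1)$ and all large $k$,*

$$
\min_{2k\le t\le4k}\big(\|\Delta_t\|+e_t\big)\lesssim k^{3\eta}\,b_k,\qquad b_k:=\frac{\varrho_k}k+\frac{\sqrt{\varrho_kE_k}}{k^{3/4}} .
$$

*Proof.* We may assume that $\varrho_k>0$. Put $L:=k^{1-\eta}$ and $e:=E_k/L$, and write

$$
[\![X_t]\!]:=\sum_{t=2k}^{4k}\pi_tX_t,\qquad \pi_t\propto\exp(-|t-3k|/L),\qquad\sum_{t=2k}^{4k}\pi_t=1.
$$

Then $\pi_t\lesssim1/L$. If $0\le X_t\lesssim\varrho_k$ and $|i|\le5L$, comparison of the weights gives

$$
[\![X_{t+i}]\!]\lesssim[\![X_t]\!]+\varrho_k\exp(-k^\eta). \tag{6.1}
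$$

For large $k$, all iterates used below have indices in $(k,5k)$.

Let $A(j):=[\![\|w^{t+j}-w^t\|_{\mathcal H}]\!]$. Choose an integer $m\in[1,L]$ that maximizes $A(m)/m^{1-\eta}$, and put $V:=A(m)/m$. Thus

$$
A(j)\le(j/m)^{1-\eta}\,mV,\qquad1\le j\le L. \tag{6.2}
$$

By (4.3), (6.1) and (6.2) with $j=1$, we have $[\![\|\Delta_t\|+e_t]\!]\lesssim k^\eta V+\varrho_k/L$. So it suffices to prove that $V\lesssim k^{2\eta}b_k$.

Suppose instead that $V/(k^{2\eta}b_k)\to\infty$ along a subsequence. Since $e\le\varrho_k/L$ and $mV\lesssim\varrho_k$, it follows that

$$
VL/\varrho_k\to\infty,\qquad V/e\to\infty,\qquad L/m\to\infty,
$$

where $V/0:=\infty$. The last term of (6.1) is now smaller than $V$ times any fixed negative power of $k$, and we absorb it without further mention. Lemma 4.2, together with (4.3), (6.1) and (6.2), gives

$$
[\![a(t+i,j)]\!]\lesssim(j/m)^{1-\eta}\,mV+je,\qquad1\le j\le L,\quad|i|\le L. \tag{6.3}
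$$

*Step 1: the scale $m$ is large.* Let $R$ be a large fixed integer, and put $j:=Rm$. If $c_0j^2\le L$, apply Lemma 4.3 with lag $j$ and duration $\lfloor c_0j^2\rfloor$. The triangle inequality, the Cauchy–Schwarz inequality, (6.1) and (6.3) give

$$
V\lesssim[\![\|\Delta_t\|]\!]\lesssim\frac{R^{1-\eta}mV+j^2e}{j}=R^{-\eta}V+Rme,
$$

with constants independent of $R$. For a sufficiently large $R$, this implies $m\gtrsim V/e$. In either case,

$$
m\gtrsim\min\{\sqrt L,\,V/e\}\to\infty .
$$

*Step 2: $\Gamma$ is small at scale $m$.* Let $T:=\lfloor\min\{c_0m^2,\,mV/e,\,L\}\rfloor$. By Step 1,

$$
T/m\to\infty,\qquad Te\le mV,\qquad T\gtrsim\min\{L,(V/e)^2\}. \tag{6.4}
$$

Put $F_t:=m^{-1}\sum_{i=t}^{t+3m-1}\Theta_i^{3m}$. Lemma 4.3 with lag $3m$ and duration $T+3m\le9c_0m^2$ gives

$$
\sum_{i=0}^{T-1}F_{t+i}\lesssim\big(a(t-3m,3m)+E(t-3m,T+6m)\big)^2.
$$

By the Cauchy–Schwarz inequality, (6.1), (6.3) and (6.4),

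$$
[\![\sqrt{F_t}]\!]\lesssim mV/\sqrt T. \tag{6.5}
$$

*Step 3: the run bends at scale $m$.* Let $R$ be a new large constant and $l:=\lceil m/R\rceil$. A tilde denotes the average over the indices $t,\dots,t+l-1$. Put

$$
Y_t:=\tilde w_t-2\tilde w_{t+m}+\tilde w_{t+2m}.
$$

We have the identity

$$
2(w^t-w^{t+m})=(w^t-w^{t+2m})+(w^t-2w^{t+m}+w^{t+2m}).
$$

By (6.1) and (6.2), replacing its last term by $Y_t$ costs at most $(CR^{\eta-1}+o(1))mV$ on average. Hence

$$
[\![\|Y_t\|_{\mathcal H}]\!]\ge\big(2-2^{1-\eta}-CR^{\eta-1}-o(1)\big)\,mV\gtrsim mV, \tag{6.6}
$$

once $R$ is fixed large enough.

*Step 4: an upper bound on the bending.* Let $\bar P$ be the mean of $P_t$ over $k<t\le5k$. Telescoping and (4.4) with $w=\bar u$ give

$$
\|\bar u-\bar w\|\lesssim\varrho_k,\qquad\|\bar v\|\lesssim\varrho_k/k,\qquad\bar\delta=\frac1{4k}\sum_t\big(\langle v_t,u_t-\bar u\rangle+\delta_t\big)\lesssim\varrho_k^2/k .
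$$

So $\bar P$ meets the hypothesis of Proposition 5.1 with $\varrho\asymp\varrho_k$ and $\beta\asymp\varrho_k^2/k$. Let $N_t$ be the factors from Lemma 5.1, and put $N_t':=m^{-1}\sum_{i=t}^{t+3m-1}N_i$. Then $[\![N_t']\!]\lesssim k/L=k^\eta$.

For each $t$, consider the four points

$$
P^0:=\frac1m\sum_{i=0}^{m-1}\tilde P_{t+m+i},\quad P^1:=\frac1m\sum_{i=0}^{m-1}\tilde P_{t+i},\quad P^2:=\frac{\tilde P_t+\tilde P_{t+2m}}2,\quad P^3:=\tilde P_{t+m}.
$$

Write $a_t:=a(t,3m)$ and $E'_t:=E(t,3m)$. By telescoping,

$$
v^1-v^0=\frac{\mathcal HY_t}m+O\Big(\frac{E'_t}m\Big),\qquad u^2-u^3=\frac{Y_t}2+O\Big(\frac{a_t}l\Big),
$$

and also $\|v^i\|\lesssim(a_t+E'_t)/l$ and $\|u^i-u^j\|\lesssim a_t$.

Each of the four points is a convex combination of $P_t,\dots,P_{t+3m-1}$ with weights at most $R/m$. It is therefore dominated by $\bar P$ with factor $RN'_t$. Since $\Gamma_{jj}=2\delta_j\lesssim\|\Delta_j\|^2$, we also have $\Gamma(P^i,P^j)\lesssim F_t$.

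Fix $\theta>0$. By Step 1, Proposition 5.1 applies for large $k$ to the triples $(P^0,P^1,P^2)$ and $(P^0,P^1,P^3)$, with $a\asymp a_t+E'_t$. The two resulting estimates bound $\langle v^1-v^0,u^2-u^3\rangle$, and we obtain

$$
\|Y_t\|_{\mathcal H}^2\le C\Big(\theta(a_t+E'_t)^2+\frac{a_t^2}l+a_tE'_t\Big)+C_\theta\,m\big(F_t+N_t'\sqrt{\beta F_t}\big),
$$

where $C$ does not depend on $\theta$.

Now take square roots and average. We have $[\![a_t]\!]\lesssim mV$ by (6.3), and $[\![E'_t]\!]\lesssim me=o(mV)$. Moreover, $l\to\infty$ and $T/m\to\infty$. By (6.5) and the Cauchy–Schwarz inequality,

$$
[\![\|Y_t\|_{\mathcal H}]\!]\le\big(C\sqrt\theta+o(1)\big)\,mV+C_\theta\,m\Big(k^\eta V\sqrt{\beta/T}\Big)^{1/2}.
$$

For small $\theta$, comparison with (6.6) gives $V\lesssim k^\eta\sqrt{\beta/T}$. By (6.4), either

$$
V\lesssim k^\eta\sqrt{\beta/L}\lesssim k^{3\eta/2}\varrho_k/k\qquad\text{or}\qquad V^2\lesssim k^\eta e\sqrt\beta\lesssim k^{2\eta}\varrho_kE_k\,k^{-3/2}.
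$$

Both contradict the choice of the subsequence. ∎

We now obtain the upper bound that matches Theorem 3.1.

**Theorem 6.1.** *Suppose that Assumption 2.1 holds and that $p,q,f,g$ are semialgebraic. Let $\{w^k\}$ be any run of the imsPADMM.*

*(a) For every $\eta>0$,*
$$\min_{1\le i\le k}D(w^{i+1})=O(k^{-3/2+\eta}).$$

*(b) If $\sum_{t\ge k}\varepsilon_t=O(k^{1-\gamma})$ with $1<\gamma\le3/2$, and in particular if $\varepsilon_k=O(k^{-\gamma})$, then there is $\nu>0$, depending on the problem and the run, such that*

$$
\min_{1\le i\le k}D(w^{i+1})=O\big(k^{-\gamma-1/2-\nu}\big).
$$

*Proof.* Part (a) follows from (4.1) and Proposition 6.1, because $\varrho_k$ and $E_k$ are bounded.

For (b), we first show that $\varrho_k$ decays polynomially. By Proposition 6.1, there is $t\in[2k,4k]$ with $\|\Delta_t\|+e_t\lesssim k^{-1/2}$. The function

$$
w\mapsto\big\|\big(x-\operatorname{Prox}_p(x-\nabla f(x)-\mathcal Az),\ y-\operatorname{Prox}_q(y-\nabla g(y)-\mathcal Bz),\ \mathcal R(x,y)\big)\big\|
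$$

is continuous and semialgebraic. It vanishes exactly on $\overline{\mathcal W}$ and is at most $D(w)^{1/2}$. By (F3), (4.1) and (4.3), there are $\mu>0$, independent of $k$, and $w^*\in\overline{\mathcal W}$ with $\phi_{t+1}(w^*)\lesssim k^{-2\mu}$.

Since $(w^*,0,0)\in\mathcal C$, we have $\langle v_j,u_j-w^*\rangle+\delta_j\ge0$ for all $j$. As in (4.3), $\|w^j-w^*\|^2\lesssim\phi_j(w^*)$. Put $S:=\sup_{j>t}\|w^j-w^*\|$. Summing (4.4) gives

$$
S^2\lesssim k^{-2\mu}+E_kS.
$$

Hence $\varrho_{5k}\le2S+E_k\lesssim k^{-\mu}+k^{1-\gamma}$. As $\varrho_k$ is nonincreasing, $\varrho_k\lesssim k^{-2\nu}$ for some $\nu>0$.

It follows that $b_k^2\lesssim k^{-\gamma-1/2-2\nu}$. Proposition 6.1 with $\eta=\nu/6$ and (4.1) complete the proof. ∎

**Remark 6.1.** (a) Theorems 3.1 and 6.1(b) show that the exponent $\gamma+1/2$ is optimal for $1<\gamma<3/2$, already among linear SDPs. They also show that $\eta$ cannot be removed from Theorem 3.1. Letting $\gamma\downarrow1$ in Theorem 3.1 shows that the number $3/2$ in Theorem 6.1(a) cannot be increased.

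(b) Tolerances with $\gamma>3/2$ give no further gain over the semialgebraic class. Take $p(x)=x^{2N}$ with $N\ge2$, the constraint $y=0$, $\mathcal S=1$ and $x^0>0$. Exact steps satisfy $x^{k+1}+2N(x^{k+1})^{2N-1}=x^k$. Hence $x^k\asymp k^{-1/(2N-2)}$ and $D(w^k)\gtrsim k^{-2-1/(N-1)}$.

(c) The sGS-imsPADMM is an instance of the imsPADMM with particular operators $\mathcal S,\mathcal T$ and with tolerances multiplied by a constant [5, Proposition 4.2]. Theorem 6.1 therefore covers it whenever Assumption 2.1 holds for those operators. Theorem 3.1 applies to it with one block in each group.

## 7 Conclusions

For the inexact majorized ADMM of [5] on semialgebraic problems satisfying Assumption 2.1, we have determined the best exponent of the smallest squared KKT residual. With tolerances of order $k^{-\gamma}$, $\gamma>1$, it equals $\min\{\gamma+1/2,\,2\}$. Thus the rate $o(1/k)$ can always be improved on this class. However, tolerances with $1<\gamma<3/2$ have a polynomial cost in the worst case, and this cost already appears on a fixed, strictly feasible linear SDP.

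Our lower bound uses adversarial errors in the cone projection. We have not shown that a particular inner solver, such as the conjugate gradient method, produces such errors. We also leave open whether Theorem 6.1(a) holds with $\eta=0$.
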